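# The Travelling Salesman Problem on Permuted Monge Matrices: Linear Time for Multitree Patching Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the travelling salesman problem with $n$ cities whose cost matrix becomes a Monge matrix under a given column permutation with $m$ cycles. If the associated patching graph is a multitree, an algorithm of Burkard, Deĭneko and Woeginger finds an optimal tour in $O(m^3+mn)$ time. We give a deterministic algorithm that needs only $O(n)$ time, given constant-time access to the matrix entries. This is best possible. The main tool is a linear-time algorithm for assignment problems in which every item is available to at most two agents. We also prove that the problem becomes strongly NP-hard when the simple graph underlying the patching graph is a star with a matching added between its leaves.

**Keywords:** travelling salesman problem, Monge matrix, subtour patching, assignment problem, computational complexity

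## 1. Introduction

Given an $n\times n$ cost matrix $C=(c_{ij})$, the *travelling salesman problem* (TSP) asks for a cyclic permutation, or *tour*, $\phi$ of the cities $1,\dots,n$ that minimizes

$$F(\phi)=\sum_{i=1}^n c_{i\phi(i)}.$$

A matrix $(a_{ij})$ is a *Monge matrix* if

$$a_{ik}+a_{jl}\le a_{il}+a_{jk}\qquad\text{whenever } i<j \text{ and } k<l. \tag{1}$$

We call $C$ a *permuted Monge matrix* if, with a suitable numbering of the cities, $(c_{i\sigma(j)})$ is a Monge matrix for some permutation $\sigma$.

Throughout, the numbering and $\sigma$ are part of the input. (Finding them is a separate task, which takes $O(n^2)$ time by Deineko and Filonenko (1979).) Reading an entry of $C$ takes constant time, as does adding, subtracting or comparing two numbers.

The TSP on permuted Monge matrices is NP-hard (Sarvanov, 1980). The standard approach, due to Gilmore and Gomory (1964) and Burdyuk and Trofimov (1976), joins the $m$ cycles of $\sigma$ along a spanning tree of the *patching graph*. The following bounds are known for special patching graphs.

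- For multipaths, Burkard and Deineko (1995) obtained $O(n)$. The case where $\sigma$ is the identity had been settled by Park (1991).
- For multistars, the algorithm of Gaikov (1980) takes $O(m^2+n)$ time.
- For multitrees, Burkard, Deĭneko and Woeginger (1999) improved an algorithm of Gaikov to $O(m^3+mn)$. They also showed that an abstract version of the spanning tree problem is NP-complete on planar graphs.

We know of no later improvement of the last two running times. Subsequent work has treated special classes of matrices (Deineko et al., 2005) and patching heuristics (Deineko et al., 2011).

Our main result is an $O(n)$ algorithm for all multitrees (Theorem 5.2). We keep the subproblems of the dynamic program of Burkard et al. (1999) and remove its three superlinear costs. First, a multistar is solved in linear time. Second, all the modified multistars that arise at one vertex are evaluated together in linear time. Third, the weights of the branches of the tree are never tabulated.

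Section 2 recalls subtour patching and shows how to minimize over branch weights on-line. Section 3 solves an auxiliary assignment problem, and Section 4 applies the solution to multistars. Section 5 contains the algorithm for multitrees. Section 6 proves that the TSP itself is NP-hard for a very restricted family of planar patching graphs. Section 7 ends the paper with a discussion.

## 2. Subtour patching

### 2.1. *The patching graph*

Put $b_{ij}=c_{i\sigma(j)}-c_{i\sigma(i)}$. Then $(b_{ij})$ is a Monge matrix with zero diagonal, and every permutation $\psi$ satisfies

$$F(\sigma\circ\psi)=F(\sigma)+\sum_i b_{i\psi(i)}.$$

Let $s_i$ be the cycle of $\sigma$ that contains city $i$. The vertices of the *patching graph* $G_\sigma$ are the cycles of $\sigma$. For each $i<n$ with $s_i\ne s_{i+1}$ there is an edge, named $i$, between $s_i$ and $s_{i+1}$. A multigraph is a *multitree* (*multistar*, *multipath*) if its underlying simple graph is a tree (star, path).

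A cycle on an interval of cities is *pyramidal* if it ascends from the smallest city to the largest and then descends. For $1\le i\le j<n$, let $w_{ij}$ be the least cost, with respect to $(b_{ij})$, of a pyramidal cycle on $\{i,\dots,j+1\}$. We call these numbers the *pyramidal weights*.

### 2.2. *Spanning trees with branches*

Let $s_1,\dots,s_n$ be any sequence of vertices. Let $G=(V,E)$ be a connected multigraph with $E\subseteq\{1,\dots,n-1\}$, in which edge $i$ joins the distinct vertices $s_i$ and $s_{i+1}$. Let nonnegative weights $w_{ij}$, $1\le i\le j<n$, be given with

$$w_{ij}\ge w_{ik}+w_{k+1,j}\qquad\text{for } i\le k<j. \tag{2}$$

The *branches* of an edge set are its maximal intervals $[i,j]$ of consecutive integers. Its *b-weight* is the sum of $w_{ij}$ over its branches. Problem B-MST asks for a spanning tree of minimum b-weight. Burkard et al. (1999) state it for the case that $E$ consists of all edges of the walk $s_1,\dots,s_n$. We allow subsets as well.

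The following facts are due to Gilmore and Gomory (1964), Burdyuk and Trofimov (1976) and Gilmore et al. (1985). In this form they are collected in Section 2 of Burkard et al. (1999).

**Proposition 2.1.**

(i) *If $\psi$ is the product, in any order, of the transpositions $(i,i+1)$ over the edges $i$ of a spanning tree of $G_\sigma$, then $\sigma\circ\psi$ is a tour.*

(ii) *The pyramidal weights are nonnegative and satisfy* (2).

(iii) *Let $T$ solve B-MST on $G_\sigma$ with the pyramidal weights. Let $\psi$ consist of a cheapest pyramidal cycle on $\{i,\dots,j+1\}$ for every branch $[i,j]$ of $T$, and let it fix all other cities. Then $\sigma\circ\psi$ is an optimal tour.*

### 2.3. *On-line minimization over branches*

**Proposition 2.2** (Larmore and Schieber, 1991; see also Galil and Park, 1990). *Let $K(x,y)$, $l\le x,y\le r$, be a Monge matrix whose entries are available in constant time. The values*

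$$H_y=\min_{l\le x<y}\{p_x+K(x,y)\},\qquad y=l+1,\dots,r,$$

*and minimizing indices can be computed in $O(r-l+1)$ total time, even if each real number $p_y$ with $y>l$ is revealed only after $H_y$ has been output.*

Park (1991) finds one optimal pyramidal tour by interleaving two recurrences of this kind. We adapt his method to a variable first city.

**Lemma 2.3.** *Let $w$ be the pyramidal weights. After $O(n)$ preprocessing time, the following holds for all $1\le l\le r<n$. Suppose that $q_l\in\mathbb R$ and $q_{l+1},\dots,q_r\in\mathbb R\cup\{\infty\}$ are revealed one at a time. Then each value*

$$h_y=\min_{l\le x\le y}\{q_x+w_{xy}\}$$

*can be output, with a minimizing $x$, before $q_{y+1}$ is revealed. The total time is $O(r-l+1)$. The symmetric statement holds for decreasing indices. A pyramidal cycle attaining $w_{lr}$ can be found within the same time.*

**Proof:** For $x\le y$ put

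$$U(x,y)=b_{y+1,x}+\sum_{k=x}^{y}b_{k,k+1},\qquad D(x,y)=b_{x,y+1}+\sum_{k=x}^{y}b_{k+1,k}.$$

These are the costs of the cycle $\langle x,x+1,\dots,y+1\rangle$ and of its reverse. We precompute prefix sums and write both sums as differences of prefix sums. This defines $U$ and $D$ for all $x,y$ and makes them available in constant time. Each is an entry of $(b_{ij})$ plus a function of $x$ and a function of $y$, so both are Monge matrices. Put $d_x=b_{x,x+1}+b_{x+1,x}=w_{xx}$.

Let $x<y$. A pyramidal cycle on $\{x,\dots,y+1\}$ is specified by placing each of the cities $x+1,\dots,y$ on the ascending or on the descending path. Cut these cities into maximal blocks $\{x_{t-1}+1,\dots,x_t\}$ of the same kind, where $x=x_0<\dots<x_p=y$. Let $K_t=U$ for an ascending block and $K_t=D$ for a descending one.

Take the arcs of the $p$ cycles whose costs are $K_t(x_{t-1},x_t)$. For each $0<t<p$, delete the two arcs between $x_t$ and $x_t+1$. What remains is exactly the pyramidal cycle, so its cost is

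$$\sum_{t=1}^{p}K_t(x_{t-1},x_t)-\sum_{t=1}^{p-1}d_{x_t}.$$

We now distinguish cycles by the kind of their last block. With $h^U_l=h^D_l=\infty$, we get

$$\begin{aligned}
h^U_y&=\min_{l\le x<y}\bigl\{\min(q_x,\;h^D_x-d_x)+U(x,y)\bigr\},\\
h^D_y&=\min_{l\le x<y}\bigl\{\min(q_x,\;h^U_x-d_x)+D(x,y)\bigr\},\\
h_y&=\min\{q_y+d_y,\;h^U_y,\;h^D_y\}.
\end{aligned}$$

The inner minima are finite because $q_l$ is finite. Two copies of the algorithm of Proposition 2.2, advanced in turn, evaluate these recurrences. With each value we store its minimizing index and the first index $x_0$ of the corresponding cycle.

For $q_l=0$ and $q_x=\infty$ $(x>l)$, tracing back from $h_r$ gives a cycle attaining $w_{lr}$. Finally, reversing the numbering of rows and columns preserves (1) and maps pyramidal cycles to pyramidal cycles. This gives the symmetric statement. □

## 3. An auxiliary assignment problem

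An instance consists of *agents*, *items* and *offers*. Each offer is owned by one agent, concerns one item, and has a real cost. **Every item occurs in at most two offers.** An item is *private* if all its offers have the same owner, and *shared* otherwise. We assume that each agent has a private item.

An *assignment* selects one offer for each agent so that no item is used twice. We seek an assignment of minimum total cost.

If both offers for an item always cost the same, this is the minimum spanning pseudoforest problem, which Gabow and Tarjan (1988) solved in linear time. Here the two costs may differ. The contraction below is a reformulation of Gaikov's (1980), as presented by Burkard et al. (1999). Our contribution is its linear-time implementation. It borrows additive shifts from Tarjan (1977), and it counts work round by round in the manner of Cheriton and Tarjan (1976).

### 3.1. *One round of contraction*

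Let every agent *pick* a cheapest offer of its own, and let $L$ be the set of items of the picked offers.

**Observation 3.1.** *Some optimal assignment uses all items of $L$.*

**Proof:** Take an optimal assignment in which as many agents as possible receive their picks. If an item of $L$ were unused, an agent who picked it could move to its pick without raising the cost. □

Form a multigraph on the agents with edge set $L$. A shared item joins the owners of its offers, and a private item is a loop. Every edge was picked by one of its ends, so a connected component $Y$ has either $|Y|$ or $|Y|-1$ edges. An assignment that uses all of $L$ must give these edges to agents of $Y$.

*Case 1: $Y$ has $|Y|$ edges.* The agents of $Y$ then receive exactly these items. Their picks concern distinct items, so it is optimal to give every agent of $Y$ its pick. We call these agents *settled* and remove them together with their offers.

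*Case 2: $Y$ has $|Y|-1$ edges.* Then $Y$ is a tree with at least two vertices. Exactly one agent $r\in Y$ receives an item outside $L$. Every other agent must receive the first edge on its path to $r$. Let $W(r)$ be the total cost of these forced offers.

If the edge $\ell$ joins $r$ and $r'$, and their offers for it cost $g(r,\ell)$ and $g(r',\ell)$, then

$$W(r')=W(r)+g(r,\ell)-g(r',\ell).$$

Hence all values $W(r)$, $r\in Y$, can be computed in $O(|Y|)$ time. We replace $Y$ by one new agent. For every $r\in Y$, the new agent inherits the offers of $r$ for items outside $L$, with costs increased by $W(r)$.

A tree contains no loop, so each new agent inherits a private item. The result is therefore again an instance, and it has at most half as many agents.

The assignments of the new instance correspond bijectively to the old assignments that use all of $L$ and give settled agents their picks. Corresponding costs differ by a constant. By Observation 3.1 and Case 1, an optimal assignment of the new instance yields one of the old instance. We repeat until no agent is left.

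### 3.2. *Implementation*

Let the original instance have $k$ agents and $a\ge k$ offers. Round $j=1,2,\dots$ begins with $k_j\le k/2^{j-1}$ agents. We cannot afford to inspect all offers in every round.

Each agent keeps its offers as the leaves of a rooted binary tree. Every node carries a *shift*, and the current cost of an offer is the sum of the shifts on its path to the root. Initially the shift of a leaf is its cost.

The *key* of a leaf is its shift. The key of an inner node is its shift plus the smaller key of its two children. Each node also points to a leaf that realizes its key. Thus a cheapest offer can be read off at the root, and adding a constant to all offers of an agent changes only the root.

To *join* $t$ trees, we pair them off under new roots of shift zero, possibly leaving one tree unpaired. We repeat such passes until one tree remains. This takes $O(t)$ time. A node created in pass $p$ has *rank* $p$.

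Pass $p$ takes place only if $t>2^{p-1}$. It then creates at most $\frac12\lceil t/2^{p-1}\rceil\le t/2^{p-1}$ nodes. Consequently,

$$\text{joining } t \text{ trees creates at most } 2t/2^{p} \text{ nodes of rank greater than } p. \tag{3}$$

At the start we join the leaves of each agent. The inner nodes so created form *layer* $0$. Round $j$ has four phases.

**(Phase 1).** Read the picks at the roots. Let $Q$ be the set of all leaves that concern items of $L$, so that $|Q|\le 2k_j$. Mark these leaves and their ancestors by climbing from each leaf until a root or an already marked node is reached.

**(Phase 2).** Traverse the marked nodes from the roots downwards. This yields the current owner and the current cost of every offer in $Q$. An offer in the tree of an agent settled in an earlier round no longer exists and is ignored. Build the multigraph of Section 3.1, find its components, and compute the values $W(r)$.

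**(Phase 3).** Give the leaves in $Q$ the shift $\infty$. Recompute the keys and pointers of the marked nodes from the bottom up, and erase the marks.

**(Phase 4).** Flag the roots of the newly settled agents. For each tree component $Y$, add $W(r)$ at the root belonging to each $r\in Y$, and then join the trees of these agents. The new nodes form layer $j$.

The round takes time proportional to $k_j$ plus the number of marked nodes. To bound that number, put

$$p=j+\lceil\log_2(a/k)\rceil.$$

The marked inner nodes lie in the $j$ layers $0,\dots,j-1$. Each layer arose by joining at most $a$ trees in total. By (3), these layers contain at most $2ja/2^p\le 2jk/2^j$ nodes of rank greater than $p$.

Within one layer, ranks increase strictly along a path towards the root. So each leaf has at most $jp$ ancestors of rank at most $p$. The number of marked nodes is therefore at most

$$2k_j(1+jp)+2jk/2^j=O\bigl(j\,(j+\log(a/k))\,k/2^j\bigr).$$

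The sum over all $j\ge 1$ is $O(k+k\log(a/k))=O(a)$.

To recover the assignment, we undo the rounds in reverse order, using their stored picks and components. When round $j$ is undone, the $k_{j+1}$ offers selected for its new agents are known. Remove layer $j$, and find the previous owners of these offers by marking ancestors as in Phases 1 and 2. The same bound on the number of marked nodes applies. This identifies the agent $r$ in each tree component, and hence the offers of its other agents. Settled agents receive their picks.

We have proved the following theorem.

**Theorem 3.2.** *Suppose that every item occurs in at most two offers and that every agent has a private item. Then an optimal assignment can be computed in time linear in the number of offers.*

### 3.3. *Deleting an agent or a private item*

**Lemma 3.3.** *Suppose in addition that no agent has two offers for the same item. Then the following values can all be computed in linear total time:*

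(i) *for every agent, the optimal cost after this agent is deleted;*

(ii) *for every private item, the optimal cost after this item is deleted (or $\infty$ if no assignment remains).*

**Proof:** Write $g(u,\ell)$ for the cost of item $\ell$ to agent $u$. Let $\pi$ be an optimal assignment, viewed as a map from agents to items, and let $z$ be its cost.

Define a digraph $R$ on the agents. If $u$ shares the item $\pi(u)$ with $v$, then $R$ has an arc $(u,v)$ of length

$$\lambda(u)=g(v,\pi(u))-g(v,\pi(v)).$$

This is the change in cost when $v$ takes over the item of $u$. All out-degrees in $R$ are at most one. Passing items around a cycle of $R$ gives another assignment, so $R$ has no negative cycle.

Now delete an agent, or an item used by $\pi$. If an assignment remains, let $\pi'$ be an optimal one that agrees with $\pi$ on as many agents as possible. The symmetric difference of the matchings $\pi$ and $\pi'$ consists of alternating paths and cycles.

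A component that avoids the deleted element can be switched in $\pi$ and also in $\pi'$, with opposite changes in cost. By optimality both changes are zero, which contradicts the choice of $\pi'$. So the symmetric difference is a single path that starts at the deleted element. It ends at an item, because every remaining agent is matched by both assignments.

Proof of (i). If $u$ is deleted, the path has the form $u,\pi(u),u_1,\pi(u_1),\dots,u_t,\pi(u_t)$ with $t\ge0$. Here $u,u_1,\dots,u_t$ is a simple path in $R$. Conversely, every such path in $R$ yields an assignment. The required value is thus

$$z-g(u,\pi(u))+\delta(u),$$

where $\delta(u)$ is the least length of a possibly empty path in $R$ that starts at $u$.

If no arc leaves $u$, then $\delta(u)=0$. Since there are no negative cycles, an arc $(u,v)$ gives $\delta(u)=\min\{0,\lambda(u)+\delta(v)\}$. On each cycle of $R$ we compute $\delta$ at one vertex by walking once around the cycle. The recurrence then supplies all other values in linear time.

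Proof of (ii). Deleting an unused item leaves the value $z$. Consider a private item $\pi(u)$. No arc leaves $u$, so the agents from which $u$ can be reached form an in-tree $R_u$. These trees are disjoint for different $u$.

The alternating path has the form $\pi(u),u,\pi(u_1),u_1,\dots,u_t,\ell$, where $u_t,\dots,u_1,u$ is a path in $R_u$ and $\ell$ is unused by $\pi$. Again, every such path yields an assignment. The required value is therefore the minimum of

$$z+\operatorname{dist}_R(x,u)+g(x,\ell)-g(x,\pi(x))$$

over all offers $(x,\ell)$ with $x\in R_u$ and $\ell$ unused by $\pi$. One traversal of $R_u$ and of its offers finds it. □

## 4. A linear-time algorithm for multistars

In the *star problem* we are given disjoint sets $E_u$, $u\in N$, of edges with costs $f(e)$. Some disjoint pairs $\{e,e'\}$ of edges from different sets are declared *twins*. Each such pair has a joint cost satisfying

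$$f(e,e')\ge f(e)+f(e'). \tag{4}$$

Every set $E_u$ contains an edge without a twin. We must choose one edge from each set at minimum total cost. Two chosen twins cost $f(e,e')$ together, and any other chosen edge $e$ costs $f(e)$.

This is Gaikov's covering problem with superadditive weights: $E_u$ is the set of arcs that cover vertex $u$. An expensive edge without a twin can always be added to each set. The previous bound for this problem is $O(|N|^2+\sum_u|E_u|)$; see Theorem 3.6 of Burkard et al. (1999).

**Theorem 4.1.** *In $O(\sum_u|E_u|)$ total time one can compute an optimal solution of the star problem, together with*

(i) *for every $u$, the optimal cost when the set $E_u$ is dropped from the problem;*

(ii) *for every edge without a twin, the optimal cost when this edge is forbidden.*

**Proof:** Take $N$ as the set of agents. An edge $e\in E_u$ without a twin becomes a private item of $u$ with cost $f(e)$. Twins $e\in E_u$ and $e'\in E_{u'}$ give rise to two items:

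- a shared item, which costs $f(e)$ to $u$ and $f(e')$ to $u'$;
- a private item of $u$, which costs $f(e,e')-f(e')$.

Both offers of $u$ stand for $e$, and the offer of $u'$ stands for $e'$.

Fix a choice of edges and consider the assignments that stand for it. If both twins are chosen, then $u'$ has the shared item and $u$ must have the private one. Together they pay $f(e,e')$. If only one twin is chosen, its agent can take the shared item, and by (4) it has no cheaper option. So the cheapest of these assignments costs exactly as much as the choice of edges.

This argument remains valid after deleting an agent, or an edge without a twin. The claim now follows from Theorem 3.2 and Lemma 3.3. □

## 5. A linear-time algorithm for multitrees

Consider an instance of B-MST in which $G=(V,E)$ is a multitree with at least two vertices. Root it anywhere. Let $T(v)$ be the part of $G$ induced by $v$ and its descendants. For a vertex $u$ other than the root, the *bundle* $E_u$ consists of the edges between $u$ and its father. A spanning tree takes one edge from each bundle. The bundles can be found in $O(n)$ time by bucket sorting.

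Call the edges $i$ and $i+1$ *linked* if they lie in different bundles. Consecutive edges of a spanning tree are always linked. A *track* is a maximal interval of successively linked edges, and the tracks partition $E$.

A track is a walk in a tree that never turns back, so it is a simple path. Its highest vertex divides it into one or two descending paths, its *arms*. If there are two arms, their top edges are called *twins*. If an edge $e$ is not the lowest on its arm, $e^-$ denotes the edge directly below it. Note that $e^-$ has no twin.

To keep all values finite, we add to every bundle a dummy edge of weight $M>w_{1,n-1}$. It has no twin and always forms a branch by itself. By (2) and nonnegativity, every original spanning tree has b-weight at most $w_{1,n-1}$. Hence no optimal tree uses a dummy edge. For the pyramidal weights we may take $M=1+U(1,n-1)$.

We use the following values, all of which occur in Burkard et al. (1999). Each is the minimum b-weight of an edge set of the kind described.

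- $\mathrm{Opt}(v)$: a spanning tree of $T(v)$.
- $f(e)$, for $e\in E_u$: the edge $e$ together with a spanning tree of $T(u)$.
- $f(e,e')$, for twins $e\in E_u$ and $e'\in E_{u'}$: both edges together with spanning trees of $T(u)$ and $T(u')$.
- $Z^1(u)$, for a son $u$ of $v$: a spanning tree of $T(v)\setminus T(u)$.
- $Z^2(e)$, for $e\in E_v$: a spanning tree of $T(v)$ that avoids $e^-$. If $e^-$ does not exist, this is $\mathrm{Opt}(v)$.

*Computation of $\mathrm{Opt}$, $Z^1$ and $Z^2$.* Take an edge set attaining $f(e,e')$ and cut the branch containing the twins between $e$ and $e'$. By (2) this does not increase the weight, so (4) holds. The bundles of the sons of a vertex $v$, with the costs $f$, therefore form a star problem.

A spanning tree of $T(v)$ has one part for each son $u$, consisting of an edge of $E_u$ and a spanning tree of $T(u)$. A branch can meet two parts only by containing a pair of twins at $v$. Once the edges at $v$ are chosen, the parts can thus be optimized separately, except that two parts joined by twins are optimized together.

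It follows that $\mathrm{Opt}(v)$ is the optimal cost of the star problem; it is zero if $v$ is a leaf. For the same reason, dropping $E_u$ gives $Z^1(u)$, and forbidding $e^-$ gives $Z^2(e)$ for $e\in E_v$. One application of Theorem 4.1 yields all these values.

*Computation of $f(e)$.* The dummy edge of $E_u$ has $f(e)=M+\mathrm{Opt}(u)$. Now let $e_1,\dots,e_t$ be an arm, listed from the bottom up, with $e_k\in E_{u_k}$. Define

$$P(e_k)=\sum_{i<k}Z^1(u_i),\qquad q(e_k)=Z^2(e_k)-P(e_k).$$

In an edge set competing for $f(e_k)$, the branch containing $e_k$ is $e_j,\dots,e_k$ for some $j\le k$. The other edges form a spanning tree of $T(u_j)$ that avoids $e_j^-$, and a spanning tree of $T(u_{i+1})\setminus T(u_i)$ for each $j\le i<k$.

Any such trees may occur. They are vertex-disjoint, and none contains an edge linked to one of $e_j,\dots,e_k$. So their b-weights simply add to the weight of the branch. Writing $w[e_j,e_k]$ for the weight of the interval with ends $e_j$ and $e_k$, we obtain

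$$f(e_k)=P(e_k)+\min_{j\le k}\{q(e_j)+w[e_j,e_k]\}. \tag{5}$$

*Computation of $f(e,e')$.* Let $i$ and $i+1$ be the twins of the track $[l,r]$. The same decomposition, applied to both arms, gives

$$f(i,i+1)=P(i)+P(i+1)+\min_{l\le x\le i<y\le r}\{q(x)+w_{xy}+q(y)\}. \tag{6}$$

The algorithm treats every vertex $v$ after its sons, in three steps:

1. Evaluate (6) for the twins that meet at $v$.
2. Solve the star problem at $v$ by Theorem 4.1.
3. Compute $f(e)$ for all $e\in E_v$. For the non-dummy edges, first compute $P(e)$, using $P(e^-)$ if $e^-$ exists, and then $q(e)$.

Each step uses only values that are already known. The value $\mathrm{Opt}$ at the root is the minimum b-weight.

An optimal tree is then recovered from the top down. Every vertex receives exactly one version of its star problem: the full problem, the problem with one set dropped, or the problem with one edge forbidden. The root receives the full problem.

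We solve the received version afresh by Theorem 4.1. For each chosen edge, or chosen pair of twins, the stored minimizer of (5) or (6) gives its branch. The decomposition above then prescribes the version for each lower vertex on that branch. Thus one further star problem is solved per vertex.

We turn to the running time. The star problems have total size $O(|V|+|E|)$, so everything except the minimizations in (5) and (6) takes $O(n)$ time. Direct evaluation of these takes $O(t^2)$ time on a track with $t$ edges, and $t$ is at most the diameter of $G$. This proves a bound for arbitrary weights.

**Theorem 5.1.** *Let $G$ be a multitree of diameter $\Delta$, with nonnegative weights that satisfy* (2) *and are available in constant time. Then B-MST can be solved in $O(n+\Delta|E|)$ time.*

In the setting of Burkard et al. (1999) we have $n=|E|+1$. Their bound $O(|V|^3+|V||E|)$ thus improves to $O(\Delta|E|)$, where $\Delta<|V|$.

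For the pyramidal weights, we start one copy of the algorithm of Lemma 2.3 for each arm. The edges of an arm are consecutive integers, increasing or decreasing, and their values $q(e)$ become known in this order. When $q(e)$ is known, we resume the copy for its arm and obtain the minimum in (5).

For (6), we apply Lemma 2.3 once more to the whole track $[l,r]$, with $q_x=q(x)$ for $x\le i$ and $q_x=\infty$ for $x>i$. We then minimize $h_y+q(y)$ over $i<y\le r$.

Each track now costs time linear in its length, so B-MST is solved in $O(n)$ time. Lemma 2.3 also supplies cheapest pyramidal cycles for the branches of the optimal tree, in $O(n)$ total time. Proposition 2.1(iii) then gives our main result.

**Theorem 5.2.** *Let an $n\times n$ matrix $C$ and a permutation $\sigma$ be given such that $(c_{i\sigma(j)})$ is a Monge matrix and $G_\sigma$ is a multitree. Then an optimal tour can be computed deterministically in $O(n)$ time.*

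The bound is best possible, since writing down a tour takes $\Omega(n)$ time. The algorithm also applies to other patching graphs.

**Corollary 5.3.** *Let $C$ and $\sigma$ be given such that $(c_{i\sigma(j)})$ is a Monge matrix. If the simple graph underlying $G_\sigma$ has $\tau$ spanning trees, then an optimal tour can be computed in $O(\tau n)$ time.*

**Proof:** The spanning trees of a connected graph with fewer than $n$ edges can be listed in $O(\tau n)$ time (Read and Tarjan, 1975). For each of them, keep the edges of $G_\sigma$ that lie over its edges. This gives a multitree, on which B-MST with the pyramidal weights takes $O(n)$ time. Every spanning tree of $G_\sigma$ lies in one of these multitrees, so the best solution found is optimal for $G_\sigma$. Proposition 2.1(iii) completes the proof. □

## 6. NP-completeness for a star with a matching

Call a simple graph a *matched star* if it arises from a star by adding a matching between its leaves. Such a graph is planar, each of its blocks is an edge or a triangle, and one vertex meets all its cycles.

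Our reduction forbids pairs of edges in a spanning tree. Problems with such conflicts are known to be hard for simple conflict patterns (Darmann et al., 2011) and on sparse graphs (Zhang et al., 2011; Ćustić et al., 2018). We follow the idea, used in that literature, of encoding satisfiability by conflicts. Here, however, the conflicts must be between consecutive edges of one walk, and they must come from a Monge matrix.

We start from the following problem.

**Problem:** Satisfiability with three occurrences.

**Instance:** A formula in conjunctive normal form with nonempty clauses. Every variable occurs twice positively, possibly in the same clause, and once negatively.

**Question:** Is the formula satisfiable?

Satisfiability with at most three occurrences per variable is NP-complete (Tovey, 1984). To reach the form above, repeatedly eliminate variables that occur with only one sign. Then complement the variables that occur twice negatively, and repeat a positive literal where necessary.

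**Theorem 6.1.** *Given $C$ and $\sigma$ such that $(c_{i\sigma(j)})$ is a Monge matrix, it is NP-complete to decide whether a tour of cost zero exists. This holds even if all entries lie in $\{0,\dots,2n\}$ and the simple graph underlying $G_\sigma$ is a matched star.*

**Proof:** Membership in NP is clear. Given a formula, introduce a centre $o$, one vertex for each clause, and two vertices $x,y$ for each variable. If the variable occurs positively in the clauses $A$ and $A'$ and negatively in $B$, form the closed walk

$$o\overset{1}{-}A\overset{2}{-}o\overset{3}{-}x\overset{4}{-}y\overset{5}{-}o\overset{6}{-}A'\overset{7}{-}o\overset{8}{-}B\overset{9}{-}o\overset{10}{-}x\overset{11}{-}o.$$

The edges in positions $1,7,8,11$ are *heavy*, and the others are *light*.

Concatenate these walks into one walk $s_1,\dots,s_n$. Let $\sigma$ have, for each vertex $v$, one cycle on the cities $\{i:s_i=v\}$. Then $G_\sigma$ consists of the edges of this walk. Its underlying simple graph is the star with centre $o$ together with the matching of all pairs $x,y$.

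Let $H_i$ be the number of heavy edges among $1,\dots,i-1$, and put

$$c_{i\sigma(j)}=\max\{0,|i-j|-1\}+|H_i-H_j|.$$

These are integers between $0$ and $2n$. Each summand is a convex function of a difference $\alpha_i-\alpha_j$ with $(\alpha_i)$ nondecreasing, so (1) holds.

The entry $c_{i\sigma(j)}$ is zero exactly when $i=j$, or when $\{i,j\}=\{k,k+1\}$ for a light edge $k$. A permutation that moves every city by at most one is a product of disjoint adjacent transpositions. Call an edge set *admissible* if its edges are light and no two of them are consecutive. Then $\sigma\circ\psi$ has cost zero exactly when $\psi$ is the product of the transpositions $(k,k+1)$ over an admissible set.

We claim that a tour of cost zero exists if and only if the formula is satisfiable.

(If). Take a satisfying truth assignment. For a true variable choose the edges in positions $4$ and $10$ of its walk. For a false variable choose those in positions $3$ and $5$. For each clause choose the light edge of one true literal in it. This edge has position $2$ or $6$ in the walk of a true variable, or position $9$ in the walk of a false one. The chosen edges form an admissible spanning tree, and Proposition 2.1(i) gives a tour of cost zero.

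(Only if). Let $\sigma\circ\psi$ be a tour of cost zero, and let $S$ be the corresponding admissible set. Then $S$ connects all vertices of $G_\sigma$. Otherwise the cities of one component would be invariant under both $\sigma$ and $\psi$.

Declare a variable true if its edge in position $10$ belongs to $S$. In that case position $9$ is not in $S$.

If the variable is false, then $S$ needs two of the positions $3,4,5$ to connect $x$ and $y$ to $o$. These must be $3$ and $5$, so positions $2$ and $6$ are not in $S$.

Hence every edge of $S$ at a clause vertex belongs to a true literal. Since each clause vertex meets $S$, the formula is satisfied. □

By Proposition 2.1, B-MST is then NP-hard on these graphs as well. Theorem 6.1 thus strengthens the planar hardness result of Burkard et al. (1999) in two respects: the class of graphs is much smaller, and the weights come from an actual TSP instance.

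## 7. Discussion

Once $\sigma$ is known, the TSP on permuted Monge matrices with a multitree patching graph has complexity $\Theta(n)$, the same as on ordinary Monge matrices. Unless P = NP, polynomial solvability does not extend to all cacti, outerplanar graphs or graphs of treewidth two, since each of these classes contains the matched stars.

Between the two results lies the case where the underlying simple graph is a tree with $k$ additional edges. Here $\tau\le\binom{m-1+k}{k}$, so Corollary 5.3 gives $O(m^kn)$ time for fixed $k$. We leave open whether the exponent can be made independent of $k$.
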